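# Stabilization of an unstable reaction-diffusion PDE with input delay without zooming out: the Kaplan–Yorke dimension sets the worst-case overshoot

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that an exactly known, unstable reaction-diffusion Partial Differential Equation (PDE) with input delay $D$ can be globally asymptotically stabilized through a finite-range state quantizer that never zooms out. The switched predictor-feedback law that we construct uses the boundary input to search for the state. For initial plant states of norm at most $r$, its overshoot $\Gamma(r)$ satisfies $\limsup_{r\to\infty}r^{-d}\ln\Gamma(r)\le Ce^{\beta D}$, where $d$ is the Kaplan–Yorke dimension of the open-loop equilibrium and $\beta$ is explicit. For quantizers that are constant far outside their range, we prove that no causal deterministic controller can improve this bound by more than a factor independent of $D$. For these quantizers we also determine the optimal order of the overshoot under every exponential limit on the speed of zooming out.

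## I. Introduction

Boundary controllers for reaction-diffusion PDEs often act after a delay and read the state through a sensor of finite range. Predictor feedback compensates the delay [1]. The finite range is usually handled by *zooming out*, that is, by enlarging the range faster than the open-loop state grows until the state is captured [2], [3]. For a global result, this requires a sensor whose range can be made arbitrarily large.

Zooming has been extended to hyperbolic PDEs [4], to infinite-dimensional discrete-time systems [5], and to linear systems with input delay [6]. The closest work is by Koudohode and Bekiaris-Liberis [7], whose plant and quantizers we adopt. Their range grows like $e^{2\sigma_1t}$, where $\sigma_1$ is the largest open-loop eigenvalue. Under a smallness condition on the ratio of error to range, they obtain an estimate of the form $r^{2+\alpha/\sigma_1}e^{-\alpha t}$ for initial norm $r$. In finite dimensions it is known that the input can extract information from a fixed quantizer [8]. It is also known that a saturated output, which still reports a sign, permits global stabilization [9]. In [10], a discrete-time system that starts inside a sensing ball is repeatedly steered back into it, under a condition linking instability and prior uncertainty. Exhaustive search is a classical device in adaptive control [11]. To our knowledge, it has not been asked whether the PDE in [7] requires zooming out, or what slower zooming costs.

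In this paper we answer both questions. We let the range grow at most like $e^{\kappa t}$ and prove that global asymptotic stabilization is possible for every $\kappa\ge0$, every delay, and every quantizer of the class in [7]. Unlike the law in [7], ours stores its past inputs. Let $\Gamma(r)$ be the largest plant norm reached from plant states of norm at most $r$ and zero actuator state. For the worst quantizers in the class, the best behavior that a causal deterministic controller can achieve as $r\to\infty$ is as follows.

| Zoom speed | Optimal overshoot |
|---|---|
| $\kappa>\sigma_1$ | $\Gamma(r)\asymp r^{\kappa/(\kappa-\sigma_1)}$ |
| $\kappa=\sigma_1$ | $\ln\Gamma(r)\asymp\sqrt r$ |
| $0\le\kappa<\sigma_1$ | $\limsup r^{-d}\ln\Gamma(r)\asymp e^{\beta D}$, uniformly in $D$ |

The last line is the main result. In it, $d$ is the Kaplan–Yorke dimension [12] of the open-loop spectrum shifted by $\kappa$. This number enters through the covering of ellipsoids, as in dimension estimates for attractors [13]. The free dynamics maps the ball of radius $r$ onto an ellipsoid which, at the most favorable time, is covered by about $r^d$ copies of the sensor's range. Inspecting $N$ such copies in unit time through a heat equation requires amplitudes exponential in $N$.

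Section II presents the problem and the control law. Sections III and IV prove the upper and lower bounds for $\kappa<\sigma_1$. Section V treats $\kappa\ge\sigma_1$, and Section VI concludes.

*Notation:* We write $\|\cdot\|_2$ for the norm of $L^2(0,1)$, $\|\cdot\|_\infty$ for the essential supremum norm, $\|(u,v)\|=\|u\|_2+\|v\|_\infty$, and $x_+=\max\{x,0\}$. The coefficient of $f$ along $\phi_j(x)=\sqrt2\sin(j\pi x)$ is $f^j$, and $X_j=\operatorname{span}\{\phi_1,\dots,\phi_j\}$. Positive constants $C,c$ depend only on the reaction coefficient $\lambda$ and on $\kappa$. Constants $C',c'$ may depend on the other fixed parameters, but not on time or on the initial data. Both kinds may change from line to line.

## II. Problem Formulation and Control Design

### A. Reaction-Diffusion PDE With Input Delay

For $\lambda>\pi^2$ and $D>0$, consider on $x\in[0,1]$ the cascade

$$u_t=u_{xx}+\lambda u,\qquad u(t,0)=0,\qquad u(t,1)=v(t,0),\tag{1}$$

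$$v_t=\tfrac1Dv_x,\qquad v(t,1)=U(t),\tag{2}$$

with $u_0\in L^2(0,1)$ and $v_0$ bounded and piecewise continuous. The boundary value $h(t)=v(t,0)$ equals $v_0(t/D)$ for $t<D$ and $U(t-D)$ afterwards. For locally bounded measurable $h$, the solution is defined by

$$\dot u^j=\sigma_ju^j+b_jh,\qquad\sigma_j=\lambda-j^2\pi^2,\qquad b_j=(-1)^{j+1}\sqrt2\,j\pi.\tag{3}$$

Since $b_j/\sigma_j=O(1/j)$, the solution is continuous in $L^2(0,1)$. For the same reason, for each $\bar\theta>0$ there is a constant $C'$ such that

$$\|u(t+\theta)\|_2\le C'\big(\|u(t)\|_2+\|h\|_{L^\infty(t,t+\theta)}\big),\qquad0\le\theta\le\bar\theta.\tag{4}$$

This constant depends only on $\lambda$ and $\bar\theta$. The solution is smooth for $t>0$, $0\le x<1$. We denote by $S(t)$ the semigroup corresponding to $h=0$, whose norm is $e^{\sigma_1t}$.

We use the following result on fast controls [14], [15]. For the heat equation ($\lambda=0$) and $0<\tau\le1$, every $f\in L^2(0,1)$ can be steered to zero in time $\tau$. The control of least $L^2$ norm is linear in $f$ and satisfies $\|h\|_{L^2(0,\tau)}\le e^{C/\tau}\|f\|_2$. Multiplication by $e^{\lambda t}$ gives the same statement for (1). We need it in the supremum norm.

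**Lemma 1.** *For $0<\tau\le1$ there is a linear map $\mathcal K_\tau:L^2(0,1)\to C[0,\tau]$ such that $h=\mathcal K_\tau f$ steers $f$ to zero in time $\tau$ and $\|\mathcal K_\tau f\|_\infty\le e^{C/\tau}\|f\|_2$.*

*Proof.* By (3), $h$ steers $f$ to zero exactly when $f^j+b_j\int_0^\tau e^{-\sigma_js}h(s)ds=0$ for all $j$. Set
$$m_j=\frac2\tau\int_0^{\tau/2}e^{-\sigma_js}ds\ge e^{-\sigma_1},\qquad\tilde f^j=f^j/m_j.$$
Let $\tilde h$ be the least-norm null control of $\tilde f$ in time $\tau/2$, extended by zero, and let $h(t)=\frac2\tau\int_0^{\tau/2}\tilde h(t-s)ds$. Averaging multiplies the $j$th integral above by $m_j$, so $h$ steers $f$ to zero. Moreover, $h$ is continuous and $\|h\|_\infty\le(2/\tau)^{1/2}\|\tilde h\|_{L^2}$. ∎

### B. Properties of the Quantizer

As in [7], the measurements are $q_{1\mu}(u)=\mu q_1(u/\mu)$ and $q_{2\mu}(v)=\mu q_2(v/\mu)$, where $\mu>0$ is the zoom variable. The maps $q_1:L^2(0,1)\to L^2(0,1)$ and $q_2:\mathbb R\to\mathbb R$ are Lipschitz on bounded sets. For some $\Delta,\hat M\in(0,M)$ they satisfy:

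- **P1:** $\|(u,v)\|\le M$ implies $\|(q_1(u)-u,q_2(v)-v)\|\le\Delta$.
- **P2:** $\|(u,v)\|>M$ implies $\|(q_1(u),q_2(v))\|>M-\Delta$.
- **P3:** $\|(u,v)\|\le\hat M$ implies $q_1(u)=0$ and $q_2(v)=0$.

Our controller relies on the *test*

$$\|q_{1\mu}(u)\|_2\le(M-\Delta)\mu.\tag{5}$$

Let $m=\max\{\hat M,M-2\Delta\}$. Since $q_2(0)=0$, applying P1–P3 to the pair $(u/\mu,0)$ gives

$$\|u\|_2\le m\mu\ \Longrightarrow\ (5)\ \Longrightarrow\ \|u-q_{1\mu}(u)\|_2\le\Delta\mu.\tag{6}$$

We call a quantizer *blind* if $q_1$ is constant on $\{\|u\|_2\ge3M\}$. Such a sensor reports only an overflow symbol for distant states.

Blind quantizers exist for every triple $(M,\Delta,\hat M)$ for which P1–P3 can hold. To see this, take $\|u\|_2=\|v\|_\infty=\min\{\hat M,M/2\}$. Property P3, applied to $(u,0)$ and $(0,v)$, and then P1 show that $2\hat M\le\Delta$ is necessary. By [16], the unit ball of any infinite-dimensional normed space admits a Lipschitz retraction $\mathcal R$ onto the unit sphere. Define $q_2(s)=(1-\hat M/|s|)_+s$ and

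$$q_1(u)=\begin{cases}(1-\hat M/\|u\|_2)_+\,u,&\|u\|_2\le2M,\\(2M-\hat M)\,\mathcal R\big((3-\|u\|_2/M)_+\,u/\|u\|_2\big),&\|u\|_2\ge2M.\end{cases}$$

This pair is Lipschitz and blind. For $\|u\|_2\le2M$ its total error is at most $2\hat M\le\Delta$, and otherwise $\|q_1(u)\|_2>M$. Hence it satisfies P1–P3.

### C. Limited Zoom and the Kaplan–Yorke Dimension

For given $\mu_0>0$ and $\kappa\ge0$, we impose

$$0<\mu(t)\le\mu_0e^{\kappa t}.\tag{7}$$

Let $Y(t)=q_1(u(t)/\mu(t))$. A *$\kappa$-admissible controller* assigns to $v_0$ and to each record $Y$ a locally bounded measurable input $U$ and a zoom obeying (7). We require that $U|_{[0,t)}$ and $\mu|_{[0,t]}$ depend only on $v_0$ and $Y|_{[0,t)}$, and that closed-loop solutions exist for all $t\ge0$. Such a controller may be nonlinear and time-varying, with unlimited memory. It can also reconstruct $v$ exactly. For $\alpha\ge0$, its weighted overshoot is

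$$\Gamma_\alpha(r)=\sup\{e^{\alpha t}\|u(t)\|_2:\ t\ge0,\ \|u_0\|_2\le r,\ v_0=0\},\qquad\Gamma=\Gamma_0.\tag{8}$$

Set $a_j=\sigma_j-\kappa$ and $\Lambda_j=a_1+\dots+a_j$, and let $n$ be the least index with $\Lambda_n\le0$. If $\kappa<\sigma_1$, then $n\ge2$, and we define

$$\nu=-a_n>0,\qquad d=n-1+\frac{\Lambda_{n-1}}{\nu},\qquad\beta=d\nu=\sum_{j<n}(a_j+\nu)=\frac{\pi^2}6n(n-1)(4n+1).\tag{9}$$

The number $d$ is the Kaplan–Yorke dimension of the exponents $a_j$. For example, $\lambda=2\pi^2$ and $\kappa=0$ give $d=3/2$ and $\beta=3\pi^2$.

### D. Switched Predictor-Feedback Law With a Scanning Phase

We first construct an open-loop signal $W$, called the *scan*. Let $k_0=\lceil2D\rceil$. For each integer $k\ge k_0$, take a finite nonempty set $\mathcal G_k\subset L^2(0,1)$ of guesses. Divide $[k,k+1)$ into $|\mathcal G_k|$ equal slots and assign one guess to each slot.

Put $W=0$ on $[0,k_0)$. On a slot $[s',s)$ with guess $g$, preceded by the guess $g'$, put

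$$W(s'+\cdot)=\mathcal K_{s-s'}S(s')(g-g'),\tag{10}$$

with $g'=0$ for the very first slot. Let $w$ solve (3) with $h=W$ and $w(0)=0$. Applying Lemma 1 to $w+S(\cdot)g$, slot by slot, gives

$$w(s)=-S(s)g\tag{11}$$

at the right endpoint $s$ of each slot. The *test times* are $D$ and all these endpoints. For $\kappa<\sigma_1$, the *scan of rate $\kappa$* uses

$$\mathcal G_k=\Big\{\sum_{j<n}\frac{l_j}ne^{-a_jk-\sigma_1}\phi_j:\ l_j\in\mathbb Z,\ |l_j|\le\big\lceil ne^{\sigma_1+(a_j+\nu)k}\big\rceil\Big\}.\tag{12}$$

Fix $\Omega\in(0,1]$. The controller operates in cycles $[T_i,T_{i+1})$, with $T_0=0$. Cycle $i$ uses the scan $W_i$ of rate $\kappa_i$, where $\kappa_0=\kappa$ and $\kappa_i=0$ for $i\ge1$.

The zoom starts cycle $i$ at the value $\mu_i$. For each test time $s$ in turn, it is reset to $\mu_ie^{\kappa_is}$ at time $T_i+s$, and (5) is checked. Testing stops at the first success, whose time we call $t_i$. Between resets the zoom is held constant. We set $T_{i+1}=t_i+D+1$, $\mu_{i+1}=\Omega\mu(t_i)$, and

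$$U(t)=\begin{cases}m\mu_iW_i(t-T_i+D),&T_i\le t<t_i,\\(\mathcal K_1P_i)(t-t_i),&t_i\le t<t_i+1,\\0,&t_i+1\le t<T_{i+1},\end{cases}\tag{13}$$

where the predictor is

$$P_i=S(D)q_{1\mu(t_i)}(u(t_i))+\sum_{j\ge1}b_j\phi_j\int_{t_i-D}^{t_i}e^{\sigma_j(t_i-\theta)}U(\theta)d\theta.\tag{14}$$

Since $t_i\ge T_i+D$, the predictor involves only inputs that the controller has issued itself. Every bounded interval contains finitely many tests, and between tests $U$ is a known piecewise continuous function. The closed-loop solution therefore exists for all time and is unique. The zoom does not increase after $t_0$, so (7) holds and the law is $\kappa$-admissible.

## III. Stability Under Slow or No Zooming Out

**Theorem 1.** *Let $0\le\kappa<\sigma_1$, and consider (1), (2) under the law (10)–(14), with any quantizer satisfying P1–P3. There are positive constants $C_1$, depending only on $\lambda,\kappa$, and $G,\gamma,T,B$, independent of $\mu_0$ and of the initial data, such that for all $t\ge0$*

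$$\|(u(t),v(t))\|\le\gamma\mu_0\exp\left(C_1e^{\beta D}\Big(\frac{\|u_0\|_2+G\|v_0\|_\infty}{m\mu_0}\Big)^{d}\right)e^{\frac{\ln\Omega}Tt}.\tag{15}$$

*If $\Omega<1$, then $(u,v)=0$ is globally asymptotically stable. If $\Omega=1$ and $\kappa=0$, then $\mu\equiv\mu_0$ and every solution satisfies $\|(u(t),v(t))\|\le B\mu_0$ after a finite time.*

For $\kappa=0$ the zoom never increases, and with $\Omega=1$ the quantizer is static. No smallness of $\Delta/M$ is assumed. The proof rests on an estimate for a single cycle.

**Lemma 2.** *Let $0\le\kappa<\sigma_1$. There is $G>0$ such that, with $\rho=(\|u_0\|_2+G\|v_0\|_\infty)/(m\mu_0)$, cycle $0$ terminates and*

$$T_1\le C'+\nu^{-1}\ln(1+\rho),\tag{16}$$

$$\sup_{0\le t\le T_1}\|(u(t),v(t))\|\le C'\mu_0\exp\big(Ce^{\beta D}\rho^d\big),\tag{17}$$

$$v(T_1)=0,\qquad\|u(T_1)\|_2\le\Delta e^{\sigma_1(D+1)}\mu(t_0).\tag{18}$$

*The constants do not depend on $\mu_0$.*

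*Proof.* We first bound the scan. Since $a_j+\nu>0$ for $j<n$, (9) and (12) give $|\mathcal G_k|\le Ce^{\beta k}$, and $\|g\|_2\le Ce^{\nu k}$ for $g\in\mathcal G_k$. Using Lemma 1, (10), (11), and (4) on each slot, we obtain

$$|W(t)|+\|w(t)\|_2\le\exp(Ce^{\beta t}),\qquad t\ge0.\tag{19}$$

Let $\bar u$ be the plant state for $U=0$. For $t\ge D$ we have $\bar u(t)=S(t)u_0+S(t-D)z$, where $\|z\|_2\le C'\|v_0\|_\infty$ by (4). With this constant, set $G=C'e^{-\sigma_nD}$. Splitting $u_0$ and $z$ along $X_{n-1}$ and its orthogonal complement yields, for $t\ge D$,

$$\frac{\bar u(t)}{m\mu_0}=S(t)f+\zeta(t),\qquad f\in X_{n-1},\quad\|f\|_2\le\rho,\quad\|\zeta(t)\|_2\le\rho e^{\sigma_nt}.\tag{20}$$

Up to the first successful test, $u=\bar u+m\mu_0w$.

Let $k$ be the least integer with $k\ge k_0$ and $e^{\nu k}\ge2\rho$. By (12), some $g\in\mathcal G_k$ satisfies $|f^j-g^j|\le e^{-a_jk-\sigma_1}/(2n)$ for all $j<n$. Let $s\in(k,k+1]$ be its test time. If no earlier test has succeeded, then (11) and (20) give

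$$\frac{\|u(s)\|_2}{m\mu_0e^{\kappa s}}\le\sum_{j<n}e^{a_js}|f^j-g^j|+\rho e^{-\nu s}\le\frac12+\frac12.$$

This test succeeds by (6). Hence $t_0\le k+1$, which proves (16).

By (3) and (14), $u(t_0+D)-P_0=S(D)\big(u(t_0)-q_{1\mu(t_0)}(u(t_0))\big)$. The input $\mathcal K_1P_0$ reaches the plant during $[t_0+D,T_1]$ and cancels $P_0$. Therefore
$$u(T_1)=S(D+1)\big(u(t_0)-q_{1\mu(t_0)}(u(t_0))\big).$$
Together with (6) and the last line of (13), this gives (18).

It remains to prove (17). On $[0,t_0]$, the state $(u,v)$ involves $W$ and $w$ only at times up to $k+1+D$. The choice of $k$ gives $e^{\beta k}\le e^{\beta k_0}+e^\beta(2\rho)^d$, so (19) bounds these contributions as in (17). The free response on $[0,t_0]$ and the value $\mu(t_0)$ are at most $C'\mu_0$ times a fixed power of $1+\rho$, and so obey the same bound. Finally, (5) and (4) give $\|P_0\|_2\le C'(\mu(t_0)+\|v(t_0)\|_\infty)$. Lemma 1 and (4) then imply

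$$\sup_{t_0\le t\le T_1}\|(u(t),v(t))\|\le C'\big(\|(u(t_0),v(t_0))\|+\mu(t_0)\big),\tag{21}$$

which completes the proof. ∎

*Proof of Theorem 1:* Lemma 2 with $\kappa=0$ applies to each cycle $i\ge1$ after a time shift. By (18) and induction, each such cycle starts with $v(T_i)=0$ and
$$\frac{\|u(T_i)\|_2}{m\mu_i}\le\frac{\Delta e^{\sigma_1(D+1)}}{m\Omega}.$$
Hence there are constants $T,B$ such that, for all $i\ge1$,

$$T_{i+1}-T_i\le T,\qquad\sup_{T_i\le t\le T_{i+1}}\|(u(t),v(t))\|\le B\mu_i=B\Omega^i\mu(t_0).\tag{22}$$

Set $\alpha=-T^{-1}\ln\Omega$. In cycle $i\ge1$ we have $t\le T_1+iT$, so the state norm is at most $B\mu_0e^{(\kappa+\alpha)T_1}e^{-\alpha t}$. In cycle $0$ we multiply the bound (17) by $e^{\alpha(T_1-t)}\ge1$. By (16),
$$e^{(\kappa+\alpha)T_1}\le C'(1+\rho)^{(\kappa+\alpha)/\nu}\le C'\exp(\rho^d),$$
and (15) follows. The assertion for $\Omega=1$, $\kappa=0$ is contained in (22).

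Now let $\Omega<1$. Convergence follows from (15), so only Lyapunov stability remains. Given $\varepsilon>0$, choose $N\ge1$ with $B\Omega^N\mu_0e^{\kappa D}\le\varepsilon$. For sufficiently small initial data, the solution with $U=0$ has norm at most $\min\{\varepsilon,\hat M\Omega^N\mu_0\}$ on $[0,N(2D+1)]$.

Since $k_0\ge2D$, the input vanishes before the first test of each cycle. By P3 and induction, in each of the cycles $0,\dots,N-1$ the first test succeeds with measurement zero. Thus $P_i=0$, the input remains zero, and the cycle lasts $2D+1$. In particular $\mu(t_0)=\mu_0e^{\kappa D}$, and (22) bounds the state by $\varepsilon$ from cycle $N$ onwards. ∎

## IV. Optimality of the Overshoot

**Theorem 2.** *Let $0\le\kappa<\sigma_1$ and let the quantizer be blind. There is $c_1>0$, depending only on $\lambda,\kappa$, such that every $\kappa$-admissible controller satisfies*

$$\limsup_{r\to\infty}\frac{\ln\Gamma(r)}{(r/(M\mu_0))^d}\ge c_1e^{\beta D}.\tag{23}$$

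*Moreover, if $d$ is not an integer, then $\ln\Gamma(r)\ge c_1(r/(M\mu_0))^d$ for all sufficiently large $r$. If $d$ is an integer, this last bound holds with its right-hand side divided by $\ln r$.*

For the law of Theorem 1, the left-hand side of (23) is at most $C_1(M/m)^de^{\beta D}$. Both exponents $d$ and $\beta$ are therefore optimal. If $\Delta\le M/3$, then $M/m\le3$, and the two bounds differ by a factor that depends only on $\lambda$ and $\kappa$.

The proof uses two lemmas, which hold for every $\kappa\ge0$. We measure $u$, $U$, $r$, and $\Gamma_\alpha$ in units of $3M\mu_0$. By (7), $Y(t)$ then equals a fixed element $Y^*$ whenever $\|u(t)\|_2\ge e^{\kappa t}$.

Let $U^*$ be the controller's response to $v_0=0$ and $Y\equiv Y^*$. In the lower bounds, $w$ denotes the plant state produced by $U^*$ from zero initial data. For $f\in X_n$, define

$$u_f(t)=S(t)f+w(t),\qquad t(f)=\inf\{t\ge0:\|u_f(t)\|_2\le e^{\kappa t}\}\in[0,\infty].$$

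Let $\mathbb P_r$ be the uniform probability measure on the cube $Q_r=\{f\in X_n:|f^j|\le r/\sqrt n,\ j\le n\}$, and let $\bar t_r=\sup_{f\in Q_r}t(f)$. The sets $\{f:t(f)\le t\}$ are closed, so $t(\cdot)$ is measurable.

**Lemma 3.** *The closed-loop plant state starting from $(f,0)$ equals $u_f$ up to time $t(f)+D$. Consequently, for finite $t\le\bar t_r+D$,*

$$\|w(t)\|_2\le e^{-\alpha t}\Gamma_\alpha(r)+re^{\sigma_1t}.\tag{24}$$

*If $\Gamma(r)<\infty$, then $\mathbb P_r(t(f)<\infty)=1$.*

*Proof.* Let $t'\in[0,\infty]$ be the first time at which the closed-loop state satisfies $\|u(t)\|_2\le e^{\kappa t}$. On $[0,t')$ we have $Y=Y^*$, hence $U=U^*$. Because of the delay, $u=u_f$ up to time $t'+D$, and so $t'=t(f)$. The triangle inequality and the continuity of $w$ give (24).

If $f,\tilde f\in Q_r$ and $t(f)=t(\tilde f)=\infty$, then $\|S(t)(f-\tilde f)\|_2\le2\Gamma(r)$ for all $t$. As $\sigma_1>0$, this forces $f^1=\tilde f^1$. The set of such $f$ therefore has measure zero. ∎

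The next lemma shows that the number of distinct states that can be inspected per unit time is only logarithmic in the amplitude. For a compact interval $I\subset[0,\infty)$, put

$$\ell(I)=\ln\Big(e+\max_{t\in I}e^{-\kappa t}\|w(t)\|_2\Big)\ge1.$$

**Lemma 4.** *If $I$ has length at most $1$ and right endpoint $t$, then for $1\le j\le n$ and $r>0$,*

$$\mathbb P_r(t(f)\in I)\le C\,\ell(I)\,r^{-j}e^{-\Lambda_jt}.\tag{25}$$

*Proof.* Write $\ell=\ell(I)$ and $\tau=1/(256\ell)$. Split $I$ into at most $257\ell$ closed intervals of length at most $\tau$. Let $J$ be one of them, with right endpoint $t''$, and suppose that $t'=t(f)\in J$.

The function $z(\theta)=e^{-\kappa\theta}u_f(\theta)$ solves $z_\theta=z_{xx}+(\lambda-\kappa)z$, vanishes at $x=0$, and satisfies $\|z(t')\|_2\le1$. Hence $e^{-\kappa t'}\|S(t')f\|_2\le1+e^\ell$, and

$$\|z(\theta)\|_2\le e^{\sigma_1}(1+e^\ell)+e^\ell\le Ce^\ell,\qquad t'\le\theta\le t''.\tag{26}$$

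We show that $z(t'')$ is nevertheless bounded on $(0,\frac12)$, using a Gaussian weight as in the classical energy method of [17]. Let $\eta$ equal $1$ on $[0,\frac34]$, equal $0$ on $[\frac78,1]$, and be affine in between. Define

$$\xi(\theta,x)=-\frac{(x-\frac12)_+^2}{8(t''+\tau-\theta)},\qquad\chi=\eta e^\xi,\qquad V(\theta)=\int_0^1\chi^2z^2dx.$$

Integration by parts gives
$$\int_0^1\chi^2zz_{xx}\,dx=-\int_0^1((\chi z)_x)^2dx+\int_0^1\chi_x^2z^2dx.$$
We also have $\chi_x^2\le2\chi^2\xi_x^2+2(\eta')^2e^{2\xi}$ and $\xi_\theta+2\xi_x^2=0$. Where $\eta'\ne0$, we have $(\eta')^2=64$ and $2\xi\le-1/(128\tau)=-2\ell$. Combining these facts with (26),

$$\dot V\le2\lambda V+4\int_0^1(\eta')^2e^{2\xi}z^2dx\le2\lambda V+256e^{-2\ell}\|z\|_2^2\le2\lambda V+C.$$

Since $V(t')\le1$ and $\chi=1$ on $[0,\frac12]$, we obtain $\|z(t'')\|_{L^2(0,1/2)}\le C$.

Now let both $t(f)$ and $t(\tilde f)$ lie in $J$. Subtraction removes $w$ and leaves

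$$\Big\|\sum_{i\le n}e^{a_it''}(f^i-\tilde f^i)\phi_i\Big\|_{L^2(0,1/2)}\le C.$$

The functions $\phi_1,\dots,\phi_n$ are linearly independent on $(0,\frac12)$, and $|t-t''|\le1$. Thus $|f^i-\tilde f^i|\le Ce^{-a_it}$ for $i\le n$. The first $j$ of these inequalities give $\mathbb P_r(t(f)\in J)\le Cr^{-j}e^{-\Lambda_jt}$. Summing over $J$ proves (25). ∎

*Proof of Theorem 2:* Since $\Gamma$ is nondecreasing, we may assume that it is finite everywhere. Let $r\ge1$, and write $r=e^{\nu s}$, so that $r^d=e^{\beta s}$. Put $\ell(t)=\ell([0,t])$ and

$$\psi(x)=\begin{cases}e^{-\Lambda_nx},&x\le0,\\e^{-\Lambda_{n-1}x},&x\ge0.\end{cases}$$

Then $\psi\le1$, because $\Lambda_n\le0<\Lambda_{n-1}$. By (9), $j\nu+\Lambda_j=\beta$ for both $j=n-1$ and $j=n$. Lemma 4, with $j=n$ if $t\le s$ and $j=n-1$ otherwise, therefore gives

$$\mathbb P_r(t(f)\in I)\le C_2\,\ell(t)\,r^{-d}\psi(t-s),\tag{27}$$

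where $C_2$ depends only on $\lambda,\kappa$. Since $\Gamma(r)\ge r\ge1$, estimate (24) gives

$$\ell(t)\le\ln\Gamma(r)+\sigma_1t+2,\qquad t\le\bar t_r+D.\tag{28}$$

Sum (27) over the nonempty intervals $[k-1,k]\cap[0,\bar t_r]$. By Lemma 3 the total probability is one, so

$$r^d\le C\sum_{k\ge1}\min\{\ell(k),\ \ln\Gamma(r)+\sigma_1k+2\}\,\psi(k-s).\tag{29}$$

We have $\sum_kk\psi(k-s)\le C(1+s)^2$ and $\sum_k\psi(k-s)\le C(1+s)$. If $d$ is not an integer, then $\Lambda_n<0$ and the latter sum is at most $C$. Using the second entry of the minimum in (29) proves both assertions for large $r$.

To prove (23), suppose that $\ln\Gamma(r)\le Kr^d$ for all $r\ge r_1\ge1$, where

$$0<KC_2<(1-e^{-\beta})e^{\beta D}.\tag{30}$$

For $t\ge0$, let $\Sigma(t)=\sum_{i=0}^{\lfloor t\rfloor}\ell(t-i)$, and choose $r$ by $r^d=r_1^d+C_2\Sigma(t)$. Cover $[0,t]$ by the intervals $[t-i-1,t-i]\cap[0,\infty)$. Then (27) gives $\mathbb P_r(t(f)\le t)<1$, so $\bar t_r>t$. We may thus apply (28) at time $t+D$:

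$$\ell(t+D)\le KC_2\Sigma(t)+Kr_1^d+\sigma_1(t+D)+2.\tag{31}$$

By (30), there is $\beta'\in(0,\beta)$ with
$$\vartheta:=\frac{KC_2e^{-\beta'D}}{1-e^{-\beta'}}<1.$$
Let $Z(t)=\max_{0\le\theta\le t}\ell(\theta)e^{-\beta'\theta}$. Since $w=0$ on $[0,D]$, we have $\ell=1$ there. For later times we use (31) and $\Sigma(\theta)\le Z(\theta)e^{\beta'\theta}/(1-e^{-\beta'})$. This gives $Z(t)\le\vartheta Z(t)+C'$, and hence $\ell(t)\le C'e^{\beta't}$ for all $t$.

Fix $p\in(1,\beta/\beta')$. In (29), use the first entry of the minimum for $k\le ps$ and the second for $k>ps$. Dividing by $r^d=e^{\beta s}$, we find for all $r\ge r_1$ that

$$1\le C'e^{(p\beta'-\beta)s}+C'\sum_{k>ps}k\,e^{-\Lambda_{n-1}(k-s)}.$$

The right-hand side tends to zero as $s\to\infty$, a contradiction. Therefore
$$\limsup_{r\to\infty}r^{-d}\ln\Gamma(r)\ge(1-e^{-\beta})e^{\beta D}/C_2.$$
Restoring the original units gives (23). ∎

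## V. Extension to Fast Zooming

The same lemmas settle the remaining zoom speeds. The upper bound in (b) below follows from the usual zooming-out argument [2], [7] and is included for comparison.

**Theorem 3.** *Let $\kappa\ge\sigma_1$. For every quantizer satisfying P1–P3, some $\kappa$-admissible, globally asymptotically stabilizing controller satisfies the upper bounds below. For every blind quantizer, all $\kappa$-admissible controllers satisfy the lower bounds. All bounds hold for sufficiently large $r$.*

*(a) If $\kappa=\sigma_1$, the bounds are $\ln\Gamma(r)\le C'\sqrt r$ and $\ln\Gamma(r)\ge c'\sqrt r$.*

*(b) If $\kappa>\sigma_1$, they are $\Gamma(r)\le C'r^{\kappa/(\kappa-\sigma_1)}$ and, for each $\alpha\ge0$, $\Gamma_\alpha(r)\ge c'r^{(\kappa+\alpha)/(\kappa-\sigma_1)}$.*

For $\kappa=2\sigma_1$, the last exponent is $2+\alpha/\sigma_1$, which is the one in [7]. Thus, for large initial data, no controller with that zoom speed can lower it over the class P1–P3.

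*Proof.* For the upper bounds, we use the law of Section II-D with $\Omega<1$ and change only the sets $\mathcal G_k$ of cycle $0$. Once that cycle terminates, (18), (21), (22), and the proof of Lyapunov stability apply unchanged. We use (20) with the index $n$ replaced by $2$.

In case (a), take each integer $p$ with $2^p\ge k_0$. Distribute the guesses $l\phi_1$, with $l\in\mathbb Z$ and $|l|\le4^p$, among the sets $\mathcal G_k$, $2^p\le k<2^{p+1}$, so that each set has between $1$ and $3\cdot2^p$ elements. Let any remaining $\mathcal G_k$ equal $\{0\}$. The argument for (19) now bounds the scan and its response by $e^{C(1+t)}$.

If $4^p\ge\rho$ and the scan reaches the test time $s$ of the guess nearest to $f$ in block $p$, then

$$\frac{\|u(s)\|_2}{m\mu(s)}\le\frac12+4^pe^{-3\pi^22^p}\le1.$$

Hence $t_0\le C'(1+\sqrt\rho)$, and the whole solution is bounded by $\mu_0e^{C'(1+\sqrt\rho)}$.

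In case (b), take $\mathcal G_k=\{0\}$, so that $W=0$. A test succeeds once $2\rho e^{\sigma_1s}\le e^{\kappa s}$. Thus $t_0\le C'+\ln(1+\rho)/(\kappa-\sigma_1)$. Both $\mu(t_0)$ and the free response on $[0,t_0]$ are then at most $C'(1+\rho)^{\kappa/(\kappa-\sigma_1)}$, and (21), (22) give the upper bound.

For the lower bounds, we use the units and notation of Section IV, where now $n=1$. If $\mathbb P_r(t(f)\le t)\le\frac12$, there are $f,\tilde f\in Q_r$ with $t(f),t(\tilde f)>t$ and $\|f-\tilde f\|_2\ge r/2$. By Lemma 3, the two closed-loop states differ at time $t$ by $S(t)(f-\tilde f)$. Therefore

$$\Gamma_\alpha(r)\ge\tfrac14re^{(\sigma_1+\alpha)t}.\tag{32}$$

We find such a $t$ by applying Lemma 4 to the nonempty intervals $I_k=[k-1,k]\cap[0,\bar t_r]$.

In case (a), we may assume $\ln\Gamma(r)\le\sqrt r$. For large $r$, (24) then gives $\ell(I_k)\le2\sqrt r$. Since $\Lambda_1=0$, we get $\mathbb P_r(t(f)\le t)\le Ct/\sqrt r$ for integers $t\ge1$. Hence (32) applies with $t=\lfloor\sqrt r/(2C)\rfloor$, which proves the claim.

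In case (b), write $r=e^{(\kappa-\sigma_1)s}$. We may assume $\Gamma_\alpha(r)\le e^{(\kappa+\alpha)s}$. Then (24) gives $\ell(I_k)\le C'(1+s-k)$ for $k\le s$. For integers $1\le t\le s$, it follows that

$$\mathbb P_r(t(f)\le t)\le C'\sum_{k=1}^t(1+s-k)e^{-(\kappa-\sigma_1)(s-k)}.$$

This is at most $\frac12$ for $t=\lfloor s\rfloor-k_1$, where $k_1$ is a large integer independent of $r$. Now (32) gives $\Gamma_\alpha(r)\ge c'e^{(\kappa+\alpha)s}$. ∎

**Remark 1.** Theorem 1 has no counterpart for bounded input quantizers. In that case (7) forces $|U(t)|\le C'e^{\kappa t}$. If $\kappa<\sigma_1$ and $v_0=0$, then (3) gives $|e^{-\sigma_1t}u^1(t)-u_0^1|\le C'$, so every solution with $|u_0^1|$ large enough diverges.

## VI. Conclusions and Future Work

We have shown that zooming out is not needed for global stabilization of the delayed reaction-diffusion PDE under state quantization. Its speed instead determines the transient. For blind quantizers, the optimal overshoot changes at $\kappa=\sigma_1$ from a power of $r$ to the exponential of a power of $r$. Below that speed, the power is the Kaplan–Yorke dimension, and the delay multiplies the optimal value of $\limsup r^{-d}\ln\Gamma(r)$ by a factor of order $e^{\beta D}$.

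The scan relies on an exact model, on the absence of disturbances, and on very large inputs. Theorem 2 shows that large transients cannot be avoided for blind quantizers, but it does not cover sensors that retain directional information when they saturate. Future work could address such sensors, the effect of model errors, and the exact constant in (23).
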